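# Distributed Signal Detection without the Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $n$ users observes one $d$-dimensional sample and sends $\ell$ bits to a server, which must decide whether the mean is zero or has $\ell_2$-norm at least $\varepsilon$. For standard Gaussian noise, short messages and no shared randomness, it is optimal for each user to report on the norm of their sample. We ask what happens when the norm carries no information, either because the samples lie in $\{-1,1\}^d$ or because the noise level is slightly uncertain. In both cases we show that the number of users needed is
$$\Theta\Big(\min\Big(\frac{d^{3/2}}{\ell\varepsilon^2},\ \frac{d^{4/3}}{\ell^{2/3}\varepsilon^{8/3}}\Big)\Big).$$
We locate the amount of uncertainty at which this rate sets in, and show that unknown correlations produce every exponent of $d$ between $4/3$ and $3/2$. For smooth product families on a finite alphabet, only two rates are possible. The lower bounds come from a short argument about the Hessian of the rejection probability.

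**Keywords:** hypothesis testing, mean testing, communication constraints, private coins, product distributions, noise uncertainty

## 1. Introduction

We study mean testing in the model of Acharya, Canonne and Tyagi (2020a). There are $n$ users, holding i.i.d. samples from a distribution with mean $\mu\in\mathbb R^d$. They simultaneously send $\ell\le d$ bits each to a server, which must tell $\mu=0$ from $\|\mu\|_2\ge\varepsilon$. In a *private-coin* protocol the parties randomize independently, and in a *public-coin* protocol they also share a random seed. The *sample complexity* is the least $n$ for which both error probabilities can be made at most $1/3$.

For Gaussian samples $\mathcal G(\mu,\mathbb I_d)$ and $\varepsilon\le1$, the private-coin sample complexity is
$$\Theta\Big(\min\Big(\frac{d^{3/2}}{\ell\varepsilon^2},\ \frac d{\varepsilon^4}\Big)\Big).\tag{1}$$
Acharya et al. (2020a) proved the upper bound and conjectured the lower bound, which is due to Szabó, Vuursteen and van Zanten (2023).

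The two terms come from different protocols. The first replaces each coordinate by its sign. This reduces the task to *binary product mean testing*, where the samples come from a product distribution on $\{-1,1\}^d$. The second has each user compare $\|X\|_2^2$ with a threshold.

The second protocol is fragile. It cannot be run after taking signs, since all points of the cube have the same norm. It also fails if the noise variance is off by $\varepsilon^2/d$. This raises our question: *how many users are needed when the norm is of no use?* For $\ell=\varepsilon=1$, the obvious candidates are $d^{3/2}$, if nothing can replace the norm, and $d$, if something can. Neither is correct.

**Our results.** Throughout, let
$$N:=\min\Big(\frac{d^{3/2}}{\ell\varepsilon^2},\ \frac{d^{4/3}}{\ell^{2/3}\varepsilon^{8/3}}\Big).$$
The second term is the smaller one when $\ell<\varepsilon^2\sqrt d$. This is exactly the range in which (1) uses the norm.

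**Theorem 1 (Binary Products)** *For $1\le\ell\le d$ and $0<\varepsilon\le\sqrt d$, the private-coin sample complexity of binary product mean testing is $\Theta(1+N)$. The public-coin sample complexity is $\Theta(1+d/(\sqrt\ell\varepsilon^2))$.*

For short messages, the private-coin complexity is thus the public-coin complexity raised to the power $4/3$. The theorem also shows that taking signs of Gaussian samples can cost a factor of order $d^{1/3}$, whatever protocol is run afterwards.

The same rate governs Gaussian noise of uncertain level.

**Theorem 2 (Uncertain Noise Level)** *Let $1\le\ell\le d$, $\varepsilon\in(0,1]$ and $\delta\in[0,1]$. Suppose the samples follow $\mathcal G(\mu,\sigma^2\mathbb I_d)$ for an unknown $\sigma^2\in[1,1+\delta]$. With the convention $d/0=\infty$, the private-coin sample complexity is*
$$\Theta\Big(\min\Big(N,\ \frac{d}{(\varepsilon^2-\delta d)_+^2}\Big)\Big).$$

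The case $\delta=0$ is (1), of which we obtain a new and short proof. The new rate holds from $\delta=\varepsilon^2/d$ onwards. It also survives a good deal of unknown correlation.

**Theorem 3 (Uncertain Correlations)** *Let $1\le\ell\le d$, $\varepsilon\in(0,1]$ and $16\varepsilon^2/d\le\delta\le1$, and let $b$ divide $d$. Suppose the samples follow $\mathcal G(\mu,\Sigma)$, where $\Sigma$ is an unknown block-diagonal matrix with $b\times b$ blocks and $\mathbb I_d\preceq\Sigma\preceq(1+\delta)\mathbb I_d$. The private-coin sample complexity is*
$$\Theta\Big(N+\frac{d\sqrt b}{\ell\varepsilon^2}\Big).$$

For $\ell=\varepsilon=1$, the complexity stays at $d^{4/3}$ up to $b=d^{2/3}$, and then rises to $d^{3/2}$ at $b=d$.

Our last result identifies what separates the cube from the Gaussian. Let $(q_t)$ be a family of distributions on a finite alphabet that is $C^3$ near $t=0$, with $q_0$ of full support and $q_0'\ne0$. Call it *flat* if $q_0''$ is a multiple of $q_0'$.

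**Theorem 4 (Dichotomy for Product Families)** *For every such family there is $t_0\in(0,1]$ with the following property. Let $1\le\ell\le d$ and $0<\varepsilon\le t_0/4$, and let the samples follow $q_{\theta_1}\otimes\dots\otimes q_{\theta_d}$ with $\theta\in[-t_0,t_0]^d$. The private-coin sample complexity of testing $\theta=0$ against $\|\theta\|_2\ge\varepsilon$ is $\Theta(N)$ if the family is flat, and is given by (1) otherwise. The constants depend only on the family.*

**Related work.** For private-coin binary product mean testing, the best upper bound we know of is $O(d^{3/2}/(\ell\varepsilon^2))$ (Acharya et al., 2020a). It is also the one used by Canonne and Nimitt (2026), who study Gaussian testing with short seeds and unequal users. The best previous lower bound is (1), transferred through the sign reduction. Theorem 1 improves both by polynomial factors.

Szabó et al. (2022, 2023) treat Gaussian noise of known variance, and the later paper obtains its lower bounds from a Brascamp–Lieb type inequality. For small $\varepsilon$, the public-coin lower bound in Theorem 1 already follows from their work. We include the public-coin statement for comparison.

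The failure of energy detection under noise uncertainty is known as the *SNR wall* (Tandra and Sahai, 2008). One-bit detection with an unknown scale has also been studied in signal processing (Gao et al., 2015). We are not aware of high-dimensional minimax rates in that setting.

We borrow several tools:

- From Acharya et al. (2020b,c) we take distributed simulation, and the idea of avoiding the top eigenvectors of an information matrix.
- The bound on Fisher information in Lemma 5 is due to Barnes, Han and Özgür (2020). It is essentially the measure change bound of Acharya et al. (2020a).
- Lemma 9 is a variant of the multiscale one-bit mean estimator described by Lau and Scarlett (2026).
- The complex products in Algorithm 1 are familiar from proofs of the central limit theorem (McLeish, 1974).
- The Hessian of a power function is a classical measure of local power (Isaacson, 1951), and touching a function by a paraboloid is standard in elliptic equations.

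## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. All projections are orthogonal. Set
$$\rho:=\frac d{\sqrt\ell\,\varepsilon^2},\qquad k_*:=\Big(\frac{d\ell}{\varepsilon^2}\Big)^{2/3}=\ell\rho^{2/3}.$$
Then $k_*\ge1$ whenever $\varepsilon\le\sqrt d$, and
$$\frac{d\sqrt{k_*}}{\ell\varepsilon^2}=\frac{d^2}{k_*\varepsilon^4}=\rho^{4/3},\qquad N=\frac{d\sqrt{\min(k_*,d)}}{\ell\varepsilon^2}.\tag{2}$$

**Useful results from probability.** A sum $T$ of $k$ independent variables, each bounded by a constant, satisfies $\|T-\mathbb ET\|_{L^4}=O(\sqrt k)$.

A polynomial $R$ of degree two in Gaussian variables satisfies $\|R\|_{L^4}\le3\|R\|_{L^2}$, by hypercontractivity (Janson, 1997, Chapter 5). Let $X\sim\mathcal G(\mu,\Sigma)$ with $\Sigma\preceq2\mathbb I$, let $M$ be symmetric, and put $T=X^\top MX$. Then $\operatorname{Var}T=2\|\Sigma^{1/2}M\Sigma^{1/2}\|_F^2+4\|\Sigma^{1/2}M\mu\|^2$, so
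$$\|T-\mathbb ET\|_{L^4}\le9\big(\|M\|_F+\|M\mu\|\big).\tag{3}$$

**Lemma 5 (Barnes et al., 2020)** *Suppose $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\kappa\|u\|^2}$ for all $u$, and $Y$ takes at most $2^\ell$ values. Then $\mathbb E\|\mathbb E[\xi\mid Y]\|^2\le3\kappa\ell$.*

**Proof** Let $p(y)=\Pr[Y=y]$ and $s(y)=\mathbb E[\xi\mid Y=y]$. By Jensen's inequality, $p(y)e^{\langle u,s(y)\rangle}\le e^{\kappa\|u\|^2}$. Taking $u=s(y)/(2\kappa)$ gives $\|s(y)\|^2\le4\kappa\ln(1/p(y))$. The average of the right side is at most $4\kappa\ell\ln2$. ∎

### 2.1. Lower bound framework

Fix a private-coin protocol with messages $Y=(Y_1,\dots,Y_n)$, and let $\varphi(Y)\in[0,1]$ be the probability that the server rejects. When the samples have density $p_\theta$, the *power function* is $f(\theta)=\mathbb E_\theta\varphi(Y)$. Our models are Gaussian or finite, so we may differentiate under the expectation.

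The first observation is that the power function of a correct protocol is strongly convex at some point.

**Lemma 6 (A Point of Convexity)** *Let $D\ni0$ be a compact subset of $\{\|\theta\|\le\varepsilon\}$, and let $h$ be $C^2$ near $D$. Suppose $h(0)\le1/3$, and $h(\theta)\ge2/3$ whenever $\theta\in D$ and $\|\theta\|=\varepsilon$. Then there is $\theta^*\in D$ with $\|\theta^*\|<\varepsilon$ such that*
$$u^\top\nabla^2h(\theta^*)\,u\ge\frac{\|u\|^2}{2\varepsilon^2}$$
*for every $u$ satisfying $\theta^*+tu\in D$ for all small $|t|$.*

**Proof** Let $\theta^*$ minimize $h(\theta)-\|\theta\|^2/(4\varepsilon^2)$ over $D$. This function is at most $1/3$ at the origin and at least $5/12$ when $\|\theta\|=\varepsilon$. Hence $\|\theta^*\|<\varepsilon$. Its second derivative at $\theta^*$ along any such $u$ is nonnegative. ∎

Next we bound the Hessian of $f$ from above at an arbitrary point $\theta$. For $X\sim p_\theta$, let
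$$\xi=\frac{\nabla_\theta p_\theta(X)}{p_\theta(X)},\qquad H=\frac{\nabla^2_\theta p_\theta(X)}{p_\theta(X)}.$$
Both have mean zero. Let $\xi^{(j)}$ and $H^{(j)}$ be their values at the sample of user $j$. The product rule gives
$$\nabla^2f=\Lambda+\Gamma,\qquad \Lambda:=\mathbb E\Big[\varphi(Y)\sum_jH^{(j)}\Big],\qquad\Gamma:=\mathbb E\Big[\varphi(Y)\sum_{j\ne j'}\xi^{(j)}\xi^{(j')\top}\Big].\tag{4}$$
Thus $\Lambda$ is the contribution of single users and $\Gamma$ that of pairs. Say that the model is *$\kappa$-regular* at $\theta$ if, for all vectors $u$ and symmetric matrices $M$,
$$\mathbb Ee^{\langle u,\xi\rangle}\le e^{\kappa\|u\|^2},\qquad\mathbb E\big[(\operatorname{tr}MH)^2\big]\le4\kappa^2\|M\|_F^2.$$

**Lemma 7 (Hessian Bounds)** *At a $\kappa$-regular point, the following hold.*

*(a) For symmetric $M$, $\ |\operatorname{tr}M\Lambda|\le\sqrt{n\,\mathbb E[(\operatorname{tr}MH)^2]}\le2\kappa\sqrt n\,\|M\|_F$.*

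*(b) For each integer $1\le k\le d$ there is a $k$-dimensional subspace $U_k$ such that every projection $\Pi$ vanishing on $U_k$ satisfies $|\operatorname{tr}\Pi\Gamma|\le5\kappa n\ell/\sqrt k$.*

*(c) Every projection $\Pi$ satisfies $|\operatorname{tr}\Pi\Gamma|\le4\kappa n\sqrt\ell$.*

**Proof** Part (a) is Cauchy–Schwarz, since the variables $\operatorname{tr}MH^{(j)}$ are independent and centered.

Let $s_j=\mathbb E[\xi^{(j)}\mid Y_j]$ and $J_j=\mathbb E[s_js_j^\top]$. Lemma 5 gives $\operatorname{tr}J_j\le3\kappa\ell$. Also $J_j\preceq\operatorname{Cov}\xi\preceq2\kappa\mathbb I$. The pairs $(\xi^{(j)},Y_j)$ are independent, so conditioning on $Y$ yields
$$\operatorname{tr}\Pi\Gamma=\mathbb E\Big[\varphi(Y)\sum_{j\ne j'}s_j^\top\Pi s_{j'}\Big].$$
The $s_j$ are independent and centered, so terms belonging to different unordered pairs are uncorrelated. Therefore
$$(\operatorname{tr}\Pi\Gamma)^2\le2\sum_{j\ne j'}\operatorname{tr}(\Pi J_j\Pi J_{j'}).\tag{5}$$
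Each summand is at most $2\kappa\cdot3\kappa\ell$, which proves (c).

For (b), let $U_k$ be spanned by the top $k$ eigenvectors of $A=\sum_jJ_j$. Adding the nonnegative terms with $j=j'$, we bound (5) by
$$2\operatorname{tr}\big((\Pi A\Pi)^2\big)\le2\|\Pi A\Pi\|_{\rm op}\operatorname{tr}A\le\frac{2(\operatorname{tr}A)^2}k\le\frac{18\kappa^2n^2\ell^2}k.\qquad∎$$

## 3. Upper Bounds

### 3.1. Private-Coin Upper Bounds

All our protocols are built from two tests, one for a vector statistic and one for a scalar statistic. We also need a form of the sign reduction that allows correlations. These three lemmas are proved in Appendix A.

**Lemma 8 (Vector Test)** *Let $V\in[-1,1]^k$ be a function of a sample, with $\operatorname{Cov}V\preceq2\mathbb I_k$. A private-coin protocol with $O(\lceil k/\ell\rceil(1+\sqrt k/\alpha^2))$ users distinguishes $\mathbb EV=0$ from $\|\mathbb EV\|\ge\alpha$ with error at most $1/10$.*

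**Lemma 9 (Scalar Test)** *Let $T$ be a real function of a sample, and let $\beta,\Delta>0$. A private-coin protocol with $O(1+\beta^2/\Delta^2)$ one-bit users distinguishes $\mathbb ET\le0$ from $\mathbb ET\ge\Delta$ with error at most $1/10$, under every distribution for which*
$$\|T-\mathbb ET\|_{L^4}\le\beta+|\mathbb ET|/4.\tag{6}$$

**Lemma 10 (Signs)** *Let $S\sim\mathcal G(\nu,\Sigma)$ with $\mathbb I\preceq\Sigma\preceq2\mathbb I$, and let $V=\operatorname{sgn}(S)$ coordinatewise. Then $\operatorname{Cov}V\preceq2\mathbb I$ and $\|\mathbb EV\|\ge\frac12\min(\|\nu\|,1)$. If $\nu=0$, then $\mathbb EV=0$.*

#### 3.1.1. Upper bound of $O(1+N)$ on the cube using complex products

Among sums of independent bits with a given mean, the variance is largest when the bits are identically distributed (see Hoeffding, 1956). In our setting, the sum of the coordinates in a group $B$ has mean $\sum_{i\in B}\mu_i$ and variance $|B|-\sum_{i\in B}\mu_i^2$. So a signal that cancels out of the mean makes the second moment too *small*.

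This suggests splitting the coordinates into $k$ groups, testing the $k$ means with Lemma 8, and pooling the $k$ second moments for Lemma 9. The next lemma carries out this idea with bounded statistics and no error terms.

Partition $[d]$ into groups $B_1,\dots,B_k$ of size at most $m=\lceil d/k\rceil$. With $\mathrm i=\sqrt{-1}$, define
$$Z_g:=\prod_{i\in B_g}\Big(1+\frac{\mathrm i\,X_i}{\sqrt m}\Big),\qquad w_g:=\mathbb EZ_g=\prod_{i\in B_g}\Big(1+\frac{\mathrm i\,\mu_i}{\sqrt m}\Big).$$
Note that $|Z_g|\le(1+1/m)^{m/2}<2$, and that $w_g=1$ when $\mu=0$.

**Lemma 11** *For every $\mu\in[-1,1]^d$,*
$$\sum_g|w_g-1|^2+2\sum_g\operatorname{Re}(w_g-1)\ge\frac{\|\mu\|^2}m.$$

**Proof** For each $g$,
$$|w_g-1|^2+2\operatorname{Re}(w_g-1)=|w_g|^2-1=\prod_{i\in B_g}\Big(1+\frac{\mu_i^2}m\Big)-1\ge\frac1m\sum_{i\in B_g}\mu_i^2.\qquad∎$$

> **Algorithm 1: Binary product mean testing with private coins**
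>
> 1. One set of users runs the vector test on $V=\frac13(\operatorname{Re}Z_g-1,\operatorname{Im}Z_g)_{g\le k}\in[-1,1]^{2k}$, with $\alpha^2=\varepsilon^2/(18m)$.
> 2. Another set runs the scalar test on $T=2\sum_g(\operatorname{Re}Z_g-1)$, with $\Delta=\varepsilon^2/(2m)$ and $\beta$ a large constant times $\sqrt k$.
> 3. The server rejects if either test rejects.

**Proof of the private-coin upper bound in Theorem 1** If $\rho<1$, decrease $\varepsilon$ until $\rho=1$. This makes the problem harder and leaves $N\le1$. So assume $\rho\ge1$, which gives $k_*\ge\ell$ and $d/(\sqrt{k_*}\varepsilon^2)=\rho^{2/3}\ge1$.

If $k_*\ge d$, then $\sqrt d/\varepsilon^2\ge1$. Lemma 8 with $V=X$ then uses $O(d^{3/2}/(\ell\varepsilon^2))=O(N)$ users.

Otherwise, run Algorithm 1 with $k=\lceil k_*\rceil$. The $Z_g$ are independent and bounded by $2$, so the hypotheses of Lemmas 8 and 9 hold. If $\mu=0$, then $\mathbb EV=0$ and $\mathbb ET=0$. If $\|\mu\|\ge\varepsilon$, Lemma 11 gives $9\|\mathbb EV\|^2+\mathbb ET\ge\varepsilon^2/m$, so $\|\mathbb EV\|\ge\alpha$ or $\mathbb ET\ge\Delta$. The error is thus at most $1/5$. Since $m\le2d/k$, the number of users is
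$$O\Big(\frac{d\sqrt k}{\ell\varepsilon^2}+\frac{d^2}{k\varepsilon^4}\Big),\tag{7}$$
which is $O(N)$ by (2). ∎

#### 3.1.2. Upper bounds for uncertain Gaussian noise using quadratic forms

**Proof of the upper bound in Theorem 2** Here $N\ge1$. The signs of a sample follow a product distribution, so Lemma 10 and Theorem 1 give the bound $O(N)$.

If $\delta d<\varepsilon^2$, we can instead use $T=\|X\|^2-(1+\delta)d$, which satisfies $\|\mu\|^2-\delta d\le\mathbb ET\le\|\mu\|^2$. In particular $\|\mu\|^2\le|\mathbb ET|+1$, so (3) implies (6) with $\beta=O(\sqrt d)$. Apply Lemma 9 with $\Delta=\varepsilon^2-\delta d$. ∎

**Proof of the upper bound in Theorem 3** If $k_*\ge d$, apply Lemmas 8 and 10 to $\operatorname{sgn}(X)$. Otherwise let $k=b\lceil k_*/b\rceil$, so that $\ell\le k_*\le k\le\min(d,k_*+b)$, and let $m=\lceil d/k\rceil$.

Each user pads their sample to dimension $km$ with standard Gaussians, and cuts it into consecutive pieces $X^1,\dots,X^m\in\mathbb R^k$. The pieces are independent because $b$ divides $k$. Put
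$$S=\frac1{\sqrt m}\sum_tX^t,\qquad\nu=\mathbb ES,\qquad T=\frac{\|X\|^2}m-\|S\|^2=-\frac1m\sum_{t\ne t'}\langle X^t,X^{t'}\rangle.$$
Then $\mathbb I_k\preceq\operatorname{Cov}S\preceq2\mathbb I_k$. By independence, $\mathbb ET=\|\mu\|^2/m-\|\nu\|^2$ whatever $\Sigma$ is.

Run the vector test on $\operatorname{sgn}(S)$ with $\alpha^2=\varepsilon^2/(8m)$, and the scalar test on $T$ with $\Delta=\varepsilon^2/(2m)$. Reject if either rejects. If $\|\nu\|^2\ge\varepsilon^2/(2m)$, the vector test rejects with probability at least $9/10$, by Lemma 10.

Suppose instead that $\|\nu\|^2<\varepsilon^2/(2m)$, which includes the case $\mu=0$. We have $T=X^\top MX$, where $M=\frac1m(\mathbb I-P)-(1-\frac1m)P$ and $P$ is the rank-$k$ projection with $\|PX\|=\|S\|$. Hence $\|M\|_F^2=k(1-1/m)$ and
$$\|M\mu\|^2\le\|\mu\|^2/m+\|\nu\|^2=\mathbb ET+2\|\nu\|^2\le|\mathbb ET|+1.$$
So (3) implies (6) with $\beta=O(\sqrt k)$. When $\mu=0$ both statistics have mean zero, and when $\|\mu\|\ge\varepsilon$ we have $\mathbb ET\ge\Delta$. The protocol is therefore correct. It uses (7) users, which is $O(N+d\sqrt b/(\ell\varepsilon^2))$. ∎

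The upper bounds in Theorem 4 are proved in Appendix A.

### 3.2. Public-Coin Upper Bound

With shared randomness, the vector test suffices.

**Proof of the public-coin upper bound in Theorem 1** Take $k=\ell$. Before forming the $Z_g$, the users multiply coordinate $i$ by a shared uniform sign $r_i$. Let $Q=\sum_g|w_g-1|^2$, which is now a function of $r$. Since $\mathbb E_rw_g=1$, Lemma 11 gives $\mathbb E_rQ\ge\|\mu\|^2/m$.

Put $a_g=\frac1m\sum_{i\in B_g}\mu_i^2\le1$. Then $1\le|w_g|\le e^{a_g/2}\le1+\sqrt{a_g}$. An argument of $w_g$ is $\vartheta_g=\sum_{i\in B_g}r_i\arctan(\mu_i/\sqrt m)$, and $\mathbb E_r\vartheta_g^4\le3a_g^2$. From $|w_g-1|\le\sqrt{a_g}+|\vartheta_g|$ we get
$$\|Q\|_{L^2}\le(1+3^{1/4})^2\sum_ga_g\le6\,\mathbb E_rQ.$$
By the Paley–Zygmund inequality, $Q\ge\|\mu\|^2/(2m)$ with probability at least $1/144$.

On that event, step 1 of Algorithm 1 detects a signal of norm at least $\varepsilon$ with $O(1+\sqrt\ell\,m/\varepsilon^2)=O(1+\rho)$ users. Reduce its error to a small enough constant by majority vote. Then repeat a constant number of times with fresh signs, and reject if any repetition does. ∎

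## 4. Lower Bounds

For $d<4$ all the claimed bounds reduce to $\Omega(1/\varepsilon^2)$, the standard two-point bound for uncompressed samples. We assume $d\ge4$ from now on.

### 4.1. The idea, and the choice of $k$

By Lemma 6, at some point the power function has second derivative of order $1/\varepsilon^2$ in most directions. We will add up these second derivatives over a subspace, with projection $\Pi$.

The natural choice $\Pi=\mathbb I$ eliminates $\Lambda$ on the cube, where $\operatorname{tr}\Lambda=0$. This is how the uselessness of the norm enters the proof. To make $\Gamma$ small, however, we must remove the $k$ directions about which the messages say most. Removing them brings back a part of $\Lambda$ of size $\sqrt{nk}$. The outcome is an inequality of the form
$$\frac d{\varepsilon^2}\le C\Big(\frac{n\ell}{\sqrt k}+\sqrt{nk}\Big),\tag{8}$$
whose two terms correspond to the two steps of Algorithm 1.

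The subspace is chosen after the point, and the derivatives there are exact. We therefore never expand a likelihood ratio around zero, which was the obstacle met by Acharya et al. (2020a).

**Lemma 12** *If (8) holds for $k=k_0:=\lfloor\min(k_*,d/4)\rfloor$, then $n\ge cN$, where $c>0$ depends only on $C$.*

**Proof** One of the two terms is at least half of their sum. So $n=\Omega(d\sqrt{k_0}/(\ell\varepsilon^2))$ or $n=\Omega(d^2/(k_0\varepsilon^4))$. Since $\min(k_*,d)/8\le k_0\le k_*$, both bounds are $\Omega(N)$ by (2). ∎

### 4.2. The cube

Here $p_\mu(x)=\prod_i\frac{1+\mu_ix_i}2$, so
$$\xi_i=\frac{X_i}{1+\mu_iX_i},\qquad H_{ii'}=\xi_i\xi_{i'}\ \ (i\ne i'),\qquad H_{ii}=0.$$
In particular, $\Lambda$ has zero diagonal.

If $\|\mu\|_\infty\le1/2$, the $\xi_i$ are independent and centered, have variance at most $4/3$, and lie in intervals of length at most $8/3$. Hoeffding's lemma gives $\mathbb Ee^{\langle u,\xi\rangle}\le e^{8\|u\|^2/9}$. Also $\mathbb E[(\operatorname{tr}MH)^2]\le2(4/3)^2\|M\|_F^2$. So the model is $1$-regular at such points.

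**Proof of the lower bounds in Theorem 1** If $\varepsilon^2>d/16$, then $\rho<16$ and both claims follow from $n\ge1$. Otherwise apply Lemma 6 to $f$ on
$$D=\{\mu:\|\mu\|\le\varepsilon,\ \|\mu\|_\infty\le1/2\},$$
and evaluate everything at the resulting point $\mu^*$.

Let $F=\{i:|\mu^*_i|<1/2\}$. At most $4\varepsilon^2\le d/4$ coordinates lie outside $F$. The conclusion of Lemma 6 holds for every $u$ in the coordinate subspace $\mathbb R^F$. Let $\Pi_F$ be the projection onto that subspace.

Let $k=k_0$, and let $\Pi$ project onto $\mathbb R^F\cap U_k^\perp$. Its rank is at least $d/2$, and $\Pi_F-\Pi$ is a projection of rank at most $k$. Since $\operatorname{tr}\Pi_F\Lambda=0$, Lemmas 6 and 7 give
$$\frac d{4\varepsilon^2}\le\operatorname{tr}(\Pi\nabla^2f)=\operatorname{tr}\Pi\Gamma-\operatorname{tr}\big((\Pi_F-\Pi)\Lambda\big)\le\frac{5n\ell}{\sqrt k}+2\sqrt{nk}.$$
By Lemma 12, $n=\Omega(N)$.

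For a public-coin protocol, $f$ is an average of private-coin power functions. Define $\mu^*$ and $F$ from $f$ as before, and apply Lemma 7(c) for each value of the seed. This gives $3d/(8\varepsilon^2)\le\operatorname{tr}(\Pi_F\nabla^2f)\le4n\sqrt\ell$, so $n=\Omega(\rho)$. ∎

### 4.3. Uncertain Gaussian noise

Write $f(\mu,\Sigma)$ for the power function, and apply (4) to the variable $\mu$ with $\Sigma$ fixed. Then $\xi=\Sigma^{-1}(X-\mu)\sim\mathcal G(0,\Sigma^{-1})$ and $H=\xi\xi^\top-\Sigma^{-1}$. Since $\mathbb E[(\operatorname{tr}MH)^2]=2\|\Sigma^{-1/2}M\Sigma^{-1/2}\|_F^2$, the model is $1$-regular whenever $\Sigma\succeq\mathbb I$.

The Gaussian density obeys the heat equation $\partial_tp_{\mu,\Sigma+tM}=\frac12\operatorname{tr}(M\nabla_\mu^2p_{\mu,\Sigma+tM})$. Applying it to each user in turn gives
$$\frac{\partial}{\partial t}f(\mu,\Sigma+tM)\Big|_{t=0}=\frac12\operatorname{tr}M\Lambda.\tag{9}$$
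So a change of covariance can cancel part of $\Lambda$.

**Proof of the lower bound in Theorem 2** We may assume $\delta\le\varepsilon^2/d$, because decreasing $\delta$ to this value makes the problem easier and does not change the claim. Write $\delta=(1-\eta)\varepsilon^2/d$ with $\eta\in[0,1]$. Let the noise shrink as the signal grows:
$$v(\mu)=1+\delta\Big(1-\frac{\|\mu\|^2}{\varepsilon^2}\Big),\qquad h(\mu)=f\big(\mu,v(\mu)\mathbb I\big).$$
Lemma 6 applies to $h$ on the ball of radius $\varepsilon$ and yields an interior point $\mu^*$. Evaluate $\Lambda$, $\Gamma$ and $U_k$ at $(\mu^*,v(\mu^*)\mathbb I)$.

For a unit vector $u\perp\mu^*$ we have $v(\mu^*+tu)=v(\mu^*)-\delta t^2/\varepsilon^2$. Hence, by (4) and (9),
$$\frac1{2\varepsilon^2}\le u^\top\nabla^2h(\mu^*)\,u=u^\top(\Lambda+\Gamma)u-\frac\delta{\varepsilon^2}\operatorname{tr}\Lambda.$$
Let $k=k_0$, and let $\Pi$ project onto the vectors orthogonal to both $U_k$ and $\mu^*$. Its rank is $r\ge d-k-1\ge d/2$. Summing over an orthonormal basis of its range gives
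$$\frac d{4\varepsilon^2}\le\operatorname{tr}\Pi\Gamma+\operatorname{tr}M\Lambda,\qquad M:=\Pi-\frac{\delta r}{\varepsilon^2}\mathbb I=\Big(\Pi-\frac rd\mathbb I\Big)+\frac{\eta r}d\mathbb I.$$
Now $\|\Pi-\frac rd\mathbb I\|_F^2=r(d-r)/d\le2k$, so Lemma 7 yields
$$\frac d{4\varepsilon^2}\le\frac{5n\ell}{\sqrt k}+2\sqrt{2nk}+2\eta\sqrt{nd}.$$
If the last term is at least $d/(8\varepsilon^2)$, then $n\ge d/(256\eta^2\varepsilon^4)$, where $\eta\varepsilon^2=\varepsilon^2-\delta d$. Otherwise (8) holds, and $n=\Omega(N)$. ∎

**Proof of the lower bound in Theorem 3** Theorem 2 gives $n=\Omega(N)$. This settles $b=1$, since $N\ge d/(\ell\varepsilon^2)$. For $b\ge2$, minimize
$$f(\mu,\Sigma)-\frac{\|\mu\|^2}{4\varepsilon^2}+\frac{\|(1+\delta)\mathbb I-\Sigma\|_{\rm op}}\delta$$
over $\|\mu\|\le\varepsilon$ and the compact set of allowed covariances.

The value at $(0,(1+\delta)\mathbb I)$ is at most $1/3$. The value is at least $5/12$ if $\|\mu\|=\varepsilon$, and at least $3/4$ if $\Sigma$ has eigenvalue $1$. So a minimizer $(\mu^*,\Sigma^*)$ has $\|\mu^*\|<\varepsilon$ and $\Sigma^*\succ\mathbb I$. At this point, $\Lambda+\Gamma\succeq\mathbb I/(2\varepsilon^2)$.

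Let $k=\lfloor b/2\rfloor$. Project $U_k$ onto each of the $d/b$ coordinate blocks, and let $U'$ be the direct sum of the images. Then $U'\supseteq U_k$ and $\dim U'\le kd/b\le d/2$. Let $\Pi$ project onto the orthogonal complement of $U'$.

The matrix $\Pi$ is block-diagonal, so $\Sigma^*-t\Pi$ is an allowed covariance for small $t>0$. Moving to it raises the last term of the objective by at most $t/\delta$. Minimality and (9) therefore give $\operatorname{tr}\Pi\Lambda\le2/\delta\le d/(8\varepsilon^2)$. Thus
$$\frac d{4\varepsilon^2}\le\operatorname{tr}\Pi\Lambda+\operatorname{tr}\Pi\Gamma\le\frac d{8\varepsilon^2}+\frac{5n\ell}{\sqrt k},$$
and $n=\Omega(d\sqrt b/(\ell\varepsilon^2))$. ∎

The lower bounds in Theorem 4 follow the same pattern and are proved in Appendix B.

## 5. Connections and Conjectures

Theorem 4 explains what is lost by taking signs. Quantize $\mathcal G(t,1)$ at fixed thresholds. The probability of falling below a threshold $c$ is $\Phi(c-t)$, and the ratio of its second to its first derivative at $t=0$ is $c$. So the family is flat exactly when there is a single threshold. For signals with small coordinates, two levels per coordinate lead to the rate $N$, while any three levels recover (1).

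The exponent $4/3$ also depends on each user holding only one sample. With two samples $X,X'$ from the cube, $\langle X,X'\rangle$ has mean $\|\mu\|^2$, and Lemma 9 gives $O(1+d/\varepsilon^4)$ users. Acharya et al. (2020a) make the corresponding observation for discrete uniformity testing, and attribute the term $d/\varepsilon^4$ to a user's ability to estimate the norm. On the cube, a single sample admits no unbiased estimator of $\|\mu\|^2$, because every expectation is multilinear in $\mu$. Lemma 11 shows that one can still do better than simulation: the users estimate one part of the squared norm, and the server estimates the rest.

We leave open the effect of a short shared seed. For the cube with $s$ shared random bits, we conjecture that the sample complexity is
$$\Theta\Big(1+\rho+\min\Big(\frac{d^{3/2}}{2^{s/2}\ell\varepsilon^2},\ \frac{\rho^{4/3}}{2^{s/3}}\Big)\Big).$$
This is what balancing (7) suggests if the seed saves a factor $2^{s/2}$ in the vector test and nothing in the scalar test.

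## Appendix A. Omitted Proofs: Upper Bounds

### A.1. Proof of Lemma 8

Each user rounds the coordinates of $V$ to $\pm1$, independently and without bias. The rounded vector has mean $\nu=\mathbb EV$ and covariance at most $3\mathbb I$.

A team of $\lceil k/\ell\rceil$ users sends disjoint sets of at most $\ell$ coordinates that cover $[k]$. The vector assembled from these bits has mean $\nu$. Its covariance is block-diagonal, and each block is a principal submatrix of the previous covariance. So it too is at most $3\mathbb I$.

The server forms two independent averages, each over $R$ teams, and takes their inner product. This has mean $\|\nu\|^2$ and variance at most $6\|\nu\|^2/R+9k/R^2$. By Chebyshev's inequality, comparing it with $\alpha^2/2$ succeeds for some $R=O(1+\sqrt k/\alpha^2)$. ∎

### A.2. Proof of Lemma 9

Rescale so that $\beta=1$, and let $a=\mathbb ET$. All messages are sent at once, but the server reads them in two stages.

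*First stage.* A constant number of users send $\mathbb 1\{T>4\}$, and as many send $\mathbb 1\{T<-4\}$. The server rejects if most bits of the first group are $1$. Failing that, it accepts if most bits of the second group are $1$. Otherwise it moves to the second stage.

By (6) and Markov's inequality, $\Pr[T>4]\le4^{-4}$ when $a\le0$. When $a\ge12$,
$$\Pr[T\le4]\le\Big(\frac{1+a/4}{a-4}\Big)^4\le\frac1{16}.$$
The symmetric bounds hold for $-T$. So with probability at least $0.99$, this stage gives no wrong answer, and does give an answer if $|a|\ge12$.

*Second stage.* We may assume $|a|<12$, so that $\|T\|_{L^4}\le16$. For $0\le j\le J$, let $h_j(t)=\min\big(1,2^{-j}(t-2^j+1)_+\big)$. Then
$$\sum_{j=0}^J2^j\big(h_j(t)-h_j(-t)\big)$$
is $t$ clipped to $[-(2^{J+1}-1),\,2^{J+1}-1]$. For each $j$ and each sign, $2^{J-j}$ users send a bit that equals $1$ with probability $h_j(\pm T)$. The server estimates $a$ by substituting the group averages into the sum above.

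We have $\mathbb Eh_j(\pm T)\le\Pr[|T|>2^j-1]=O(16^{-j})$. Hence the estimate has variance $O(\sum_j4^j16^{-j}2^{j-J})=O(2^{-J})$. Its bias is at most $\mathbb E(|T|-2^J)_+=O(8^{-J})$.

Take $2^J$ to be a large constant times $1+\Delta^{-2}$, up to rounding, and reject if the estimate exceeds $\Delta/2$. This errs with probability at most $1/20$ and uses at most $2^{J+2}$ users. ∎

### A.3. Proof of Lemma 10

We have $\mathbb EV_i=\operatorname{erf}(\nu_i/\sqrt{2\Sigma_{ii}})$. The function erf is odd, is concave on $[0,\infty)$, and satisfies $\operatorname{erf}(1/2)>1/2$. So $|\mathbb EV_i|\ge\frac12\min(|\nu_i|,1)$, and the claims about the mean follow.

Write $S=W+G$ with $W\sim\mathcal G(\nu,\Sigma-\mathbb I)$ and $G\sim\mathcal G(0,\mathbb I)$ independent. Given $W$, the signs are independent. Hence for a unit vector $u$,
$$\operatorname{Var}\langle u,V\rangle\le1+\operatorname{Var}\Big(\sum_iu_i\operatorname{erf}(W_i/\sqrt2)\Big).$$
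The last sum is a $1$-Lipschitz function of $W$, and $\operatorname{Cov}W\preceq\mathbb I$. Its variance is at most $1$ by the Gaussian Poincaré inequality. ∎

### A.4. Proof of the upper bounds in Theorem 4

The entries of $q_0$ sum to $1$, while those of $q_0'$ and $q_0''$ sum to $0$. So $q_0$ and $q_0'$ are linearly independent, and there is a function $\psi$ from the alphabet to $[-1,1]$ with $\langle\psi,q_0\rangle=0<\langle\psi,q_0'\rangle$. For $t_0$ small and some $c>0$, we have $|\langle\psi,q_t\rangle|\ge c|t|$ on $[-t_0,t_0]$. Rounding each $\psi(X_i)$ to $\pm1$, independently and without bias, reduces the problem to Theorem 1 with distance $c\varepsilon$. Thus $O(N)$ users always suffice, and $N\le d^{3/2}/(\ell\varepsilon^2)$.

If the family is not flat, then $q_0,q_0',q_0''$ are linearly independent. Choose $\psi$ with $\langle\psi,q_0\rangle=\langle\psi,q_0'\rangle=0<\langle\psi,q_0''\rangle$, and let $T=\sum_i\psi(X_i)$. For $t_0$ small, $\mathbb ET\ge c\|\theta\|^2$, and $\mathbb ET=0$ at $\theta=0$. Lemma 9 with $\beta=O(\sqrt d)$ gives a protocol with $O(d/\varepsilon^4)$ users. ∎

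## Appendix B. Omitted Proofs: Lower Bounds

### B.1. Proof of the lower bounds in Theorem 4

For a product family, $\xi_i=q'_{\theta_i}(X_i)/q_{\theta_i}(X_i)$. The off-diagonal entries of $H$ are $\xi_i\xi_{i'}$, and its diagonal entries are $\zeta_i=q''_{\theta_i}(X_i)/q_{\theta_i}(X_i)$. The pairs $(\xi_i,\zeta_i)$ are independent and centered, and they are uniformly bounded if $t_0$ is small.

It follows that the diagonal and off-diagonal parts of $\operatorname{tr}MH$ each have variance $O(\|M\|_F^2)$. Together with Hoeffding's lemma, this shows that the model is $\kappa$-regular on $[-t_0,t_0]^d$, with $\kappa$ depending only on the family.

*Any family.* Apply Lemma 6 on the ball of radius $\varepsilon$. Take $k=\lfloor d/4\rfloor$ and let $\Pi$ project onto $U_k^\perp$. Lemma 7 gives
$$\frac d{4\varepsilon^2}\le\frac{5\kappa n\ell}{\sqrt k}+2\kappa\sqrt{nd},$$
which implies the lower bound in (1).

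*Flat families.* Suppose $q_0''=aq_0'$. Reparametrize by $t(\tau)=\tau-a\tau^2/2$, so that $\tilde q_\tau=q_{t(\tau)}$ has $\tilde q_0''=0$. Choose $t_0$ small enough that $|\tau|/2\le|t(\tau)|\le2|\tau|$ for $|\tau|\le t_0$, and that the regularity above also holds for $\tilde q$.

A vector $\tau$ of norm $2\varepsilon$ corresponds to a $\theta$ with $\|\theta\|\ge\varepsilon$ and $\|\theta\|_\infty\le4\varepsilon\le t_0$. So Lemma 6 applies in the variable $\tau$, with radius $2\varepsilon$. Let $\tau^*$ be the resulting point, and define $H$, $\Lambda$ and $\Gamma$ there in terms of $\tilde q$.

Since $\tilde q$ is $C^3$ and $\tilde q''_0=0$, we now have $\zeta_i=O(|\tau^*_i|)$. Therefore
$$\mathbb E[(\operatorname{tr}H)^2]=\sum_i\mathbb E\zeta_i^2=O(\|\tau^*\|^2)=O(1),$$
and Lemma 7(a) gives $|\operatorname{tr}\Lambda|=O(\sqrt n)$.

Let $k=k_0$ and let $\Pi$ project onto $U_k^\perp$. Then
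$$\frac d{16\varepsilon^2}\le\operatorname{tr}\Pi\Gamma-\operatorname{tr}\big((\mathbb I-\Pi)\Lambda\big)+\operatorname{tr}\Lambda\le\frac{5\kappa n\ell}{\sqrt k}+2\kappa\sqrt{nk}+O(\sqrt n).$$
This is (8), so $n=\Omega(N)$ by Lemma 12. ∎
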